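# Which Frequencies Must a Neural Fourier Transform Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Fourier Transform (NFT) encodes data into a latent space on which a group acts linearly, and reads the irreducible components of that action as the frequencies of the data. A nonlinear encoder, however, can move information from one frequency to another. We determine the cost of doing so, measured by the product $\kappa$ of the Lipschitz constants of the encoder and decoder. For stationary Gaussian signals of length $N$ with bounded spectral density, and any budget of $\omega(\log N)$ latent frequencies, the optimal NFT loss is asymptotically an explicit function of $\kappa$ and of the loss of the best Fourier truncation. For white noise, vanishing loss takes an explicit positive fraction of all $N$ frequencies when $\kappa<2$, and only $\Theta(\log N)$ of them when $\kappa>2$. Under exact reconstruction, an $n$-dimensional frequency of any compact group must appear with its full multiplicity when $\kappa<2\sqrt{(n+2)/(n-1)}$, and this constant is sharp.

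## 1 Introduction

Symmetry gives data a spectrum. When a compact group acts linearly on a space of signals, the space splits into irreducible representations, or *frequencies*. By Schur's lemma, a linear equivariant map cannot turn one frequency into another. Whatever the signal carries in a frequency that is absent from the output is lost, so the best linear filter keeps the strongest frequencies.

Koyama et al. (2023), building on Miyato et al. (2022), proposed NFT as a nonlinear counterpart of this picture. An autoencoder is trained so that the group acts linearly on its latent space, and the latent action is then decomposed. Two principles support the interpretation of the result: an invertible encoder should determine the frequencies uniquely, and an encoder with few frequencies should select the dominant ones.

Nonlinear maps, however, mix frequencies. The square and the cube of a complex tone oscillate at twice and three times its frequency, and together they determine the tone. Without a further constraint, both principles can therefore fail (Sec 3.1). This raises a quantitative question: *how ill-conditioned must an NFT be in order to do without a frequency of the data?* Our contributions are as follows.

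1. We answer the question for exact and worst-case reconstruction.
   - *Identifiability.* We find the sharp threshold below which frequencies and their multiplicities must be kept, and the least error caused by dropping one (Thm 4.1).
   - *Nonlinear actions.* The same threshold for exact reconstruction holds after any smooth deformation of the observations (Cor 4.2).
2. We answer it for the mean squared loss on which NFT is trained.
   - *Optimal filtering.* We bound the loss from below by an explicit function of the energy in the absent frequencies (Thm 4.3). For cyclic shifts we construct encoders that asymptotically attain the bound (Thm 4.4).
   - *A transition at $\kappa=2$.* The number of frequencies needed to encode white noise falls from linear to logarithmic at this value (Thm 4.5).

## 2 Preliminaries

Throughout, $G$ is a compact group, and representations are real, continuous and finite-dimensional. A *frequency* is an isomorphism class of irreducible representations. The data space $V$ is an orthogonal representation. The latent space $W$ is a representation with a Euclidean norm, which need not be invariant. The *distortion* of an injective map is the product of its Lipschitz constant and that of its inverse. We write $x_+=\max(x,0)$.

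**Random-phase data.** A random vector $X\in V$ has *random phase* if its law is invariant under $\prod_\ell O(V_\ell)$ for some orthogonal decomposition $V=\bigoplus_\ell V_\ell$ into irreducibles. Every centered $G$-invariant Gaussian has this property, as one sees by decomposing the eigenspaces of its covariance. For cyclic shifts, it means independent uniform phases with arbitrary, possibly dependent, amplitudes.

**Fourier truncation.** Let $\mathbb Z_N$ act on $\mathbb R^N$ by shifts, and let $\hat x$ be the unitary discrete Fourier transform (DFT). In this setting we count frequencies as elements of $\mathbb Z_N$, so that $f$ and $-f$ are counted separately. For a power spectrum $p_f=\mathbb E|\hat X_f|^2$, the best truncation to $a$ frequencies has loss

$$\alpha_N(a)=\min\Big\{\sum_{f\notin S}p_f:\ S=-S\subset\mathbb Z_N,\ |S|\le a\Big\}.$$

## 3 Stable Neural Fourier Transform

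For $\kappa\ge1$, a *$\kappa$-stable NFT* is a pair of Lipschitz maps $\Phi:V\to W$ and $\Psi:W\to V$ such that

$$\Phi(gx)=M(g)\Phi(x),\qquad \operatorname{Lip}(\Phi)\operatorname{Lip}(\Psi)\le\kappa,$$

where $M$ is the latent action. We may always normalize so that $\Phi$ is $1$-Lipschitz and $\Psi$ is $\kappa$-Lipschitz. The loss is

$$\mathcal L(\Phi,\Psi)=\mathbb E\|X-\Psi\Phi(X)\|^2.$$

For invariant data, this equals the NFT prediction loss $\mathbb E\|gX-\Psi(M(g)\Phi(X))\|^2$.

As in Koyama et al. (2023), a bottleneck is imposed by taking $W=\mathbb R^{a\times m}$, with $M(g)\in GL_a(\mathbb R)$ acting from the left. The size $a$ limits the number of frequencies, while the multiplicity $m$ is free.

### 3.1 An optimal NFT that discards the dominant frequency

Let $\mathbb C_f$ be the plane on which the rotation by $\vartheta$ acts as $e^{if\vartheta}$. The map

$$\gamma:\mathbb C_1\to\mathbb C_2\oplus\mathbb C_3,\qquad \gamma(z)=\Big(\frac{z^2}{\sqrt{10}\,|z|},\ \frac{z^3}{\sqrt{15}\,|z|^2}\Big),\qquad \gamma(0)=0,$$

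is equivariant and has distortion $4$ (Appendix C.1). Thus $\gamma$ and the identity are invertible encoders of the same data with no frequency in common. In particular, the uniqueness corollary in Appendix C.2 of Koyama et al. (2023) needs an additional hypothesis: the bijection between feature vectors used there need not extend linearly.

**Proposition 3.1.** *Let $G=SO(2)$, and let $X$ be any nondegenerate invariant Gaussian on $\mathbb C_1\oplus\mathbb C_2\oplus\mathbb C_3$. Let $a=4$, $m\ge2$ and $\kappa\ge4$. The minimum loss over all $M$ and all $\kappa$-stable NFTs is zero, and every minimizer has $M\cong\mathbb C_2\oplus\mathbb C_3$.*

The proof is in Appendix B. Every minimizer omits frequency $1$, even if that frequency carries 99% of the energy.

## 4 Theory

All proofs for this section are in Appendix C.

**Identifiability.** Put $D_1=\infty$ and

$$D_n=2\sqrt{\frac{n+2}{n-1}}\qquad(n\ge2).$$

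**Theorem 4.1 (Cost of omitting a frequency).** *Suppose that a frequency of real dimension $n$ has smaller multiplicity in $W$ than in $V$. Then every $\kappa$-stable NFT satisfies*

$$\max_{\|x\|=r}\|x-\Psi\Phi(x)\|\ \ge\ r\Big(1-\frac{\kappa}{D_n}\Big)_+\qquad\text{for all }r>0.$$

*For every $n\ge2$ and $\kappa\ge1$, equality is attained with $G=SO(n)$ and $V=\mathbb R^n$.*

Exact reconstruction with $\kappa\le2$ therefore forces $W$ to contain a copy of $V$, for every group and in every dimension. For abelian groups $n\le2$, so $\kappa<4$ suffices. The conclusion extends to actions that are nonlinear in the observation space.

**Corollary 4.2.** *Let $\iota$ be a $C^1$ embedding into $\mathbb R^d$ of an open ball about $0$ in $V$, and let $G$ act on its image $\mathcal X$ by $g\circ\iota(v)=\iota(gv)$. If an equivariant map $\mathcal X\to W$ has distortion less than $D_n$, then every frequency of dimension $n$ has at least the same multiplicity in $W$ as in $V$.*

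**Optimal filtering.** For $y\in[0,1]$, define

$$h(y)=\begin{cases}0,&y\le\frac14,\\[2pt] \dfrac{25y-7}{18}+\dfrac{(7y-1)^{3/2}}{18\sqrt{1-y}},&\frac14\le y\le\frac5{11},\\[8pt] \dfrac{25y-7}{9},&y\ge\frac5{11}.\end{cases}$$

Given $\alpha\in[0,1]$, write $\beta=1-\alpha$, and call $(y_1,y_2)\in[0,1]^2$ *feasible* if $\beta(1-y_1)\ge\alpha h(y_2)$. Set

$$\Lambda(\alpha,\kappa)=\min_{(y_1,y_2)\text{ feasible}}\ \beta\big(1-\kappa\sqrt{y_1}\big)_+^2+\alpha\big(1-\kappa\sqrt{y_2}\big)_+^2.\tag{1}$$

**Theorem 4.3 (Lower bound for every group).** *Let $X$ have random phase, with $\mathbb E\|X\|^2=1$. Let $\alpha$ be its expected energy in the frequencies that do not occur in $W$. Then every $\kappa$-stable NFT has $\mathcal L(\Phi,\Psi)\ge\Lambda(\alpha,\kappa)$.*

For a signal $X\in\mathbb R^N$, let $L_N(a,\kappa)$ be the infimum of the loss over all $m$, all $M:\mathbb Z_N\to GL_a(\mathbb R)$, and all $\kappa$-stable NFTs into $\mathbb R^{a\times m}$.

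**Theorem 4.4 (Optimal nonlinear Fourier filter).** *Fix $\kappa\ge1$ and $C_0$. For each $N$, let $X\in\mathbb R^N$ be a centered shift-invariant Gaussian with $\sum_fp_f=1$ and $\max_fp_f\le C_0/N$. If $a_N/\log N\to\infty$, then*

$$L_N(a_N,\kappa)=\Lambda\big(\alpha_N(a_N),\kappa\big)+o(1).$$

The optimal loss thus depends on the spectrum only through the loss of the best truncation. The two theorems also give a condition under which NFT does select the dominant frequencies. The function $\Lambda(\cdot,\kappa)$ is continuous, and strictly increasing wherever it is positive (Lemma C.2). Hence, if $\alpha_N(a_N)\to\alpha$ and $\Lambda(\alpha,\kappa)>0$, then the energy omitted by any asymptotically optimal NFT tends to $\alpha$, the least value the budget allows.

**The number of frequencies.** For $1\le\kappa<2$, put

$$\theta(\kappa)=\frac{h(\kappa^{-2})}{1-\kappa^{-2}+h(\kappa^{-2})}\in(0,1].$$

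**Theorem 4.5 (Transition at $\kappa=2$).** *Let $X\sim\mathcal N(0,I_N/N)$.*

1. *If $1\le\kappa<2$, then $L_N(a_N,\kappa)\to0$ if and only if $\liminf a_N/N\ge\theta(\kappa)$.*
2. *If $\kappa=2$, then $L_N(a_N,\kappa)\to0$ whenever $a_N/\log N\to\infty$.*
3. *If $\kappa>2$, there is a constant $C_\kappa$ such that $L_N(a_N,\kappa)\to0$ whenever $a_N\ge C_\kappa\log N$.*
4. *For every $\kappa\ge1$, if $a<\log N/\log\lceil16\kappa\rceil$, then $L_N(a,\kappa)\ge1/4$.*

## 5 Examples

**NFT vs DFT.** Fourier truncation is $1$-stable and has loss $\alpha$. A nonlinear encoder with the same stability and the same number of frequencies does much better: $\Lambda(\alpha,1)\sim\alpha^2$ as $\alpha\to0$, and $\Lambda(\alpha,1)\le1/4$ for all $\alpha$ (Lemma C.2). For $\kappa^2\le11/5$, the fraction in Thm 4.5 simplifies to $\theta(\kappa)=(25-7\kappa^2)/(16+2\kappa^2)$.

| $\kappa$ | $1$ | $1.1$ | $\sqrt2$ | $\sqrt3$ | $1.9$ | $\ge2$ |
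|---|---|---|---|---|---|---|
| Fraction of frequencies needed for white noise | $1$ | $0.897$ | $0.550$ | $0.212$ | $0.071$ | $0$ |

**The optimal encoder.** Let $u$ and $v$ be the normalized parts of a signal inside and outside the kept band. The encoder of Thm 4.4 is built from three features: $u$, $u\otimes v$ and $v^{\otimes3}$. The second modulates the omitted part by the kept part, and the third modulates it by itself. Both spread over the spectrum, so a small random set of frequencies is enough to record them.

## 6 Related works and discussions

The closest result is Theorem 4.2 of Koyama et al. (2023). It concerns encoders that factor linearly through a fixed kernel embedding. It shows that one set of frequencies is preferred to another when their strengths, measured in that embedding, differ sufficiently. Thms 4.3 and 4.4 instead cover all Lipschitz equivariant encoders, use the energy of the data itself, and determine the optimal loss.

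Kohn et al. (2023) study linear equivariant networks, including autoencoders. Ali et al. (2025) give conditions under which a generic encoder for a finite group produces the regular representation. Lin et al. (2026) study the constraints that stabilizers impose on feature spaces, and Prop 3.1 uses an obstruction of this kind. Nelson et al. (2026) prove approximate identifiability of latent codes under near-isometric decoders, whereas Thm 4.1 recovers multiplicities exactly below an explicit threshold. In topology, homeomorphic representations of a finite group need not be isomorphic (Cappell and Shaneson, 1981); see Rothenberg and Weinberger (1987) for rigidity in the Lipschitz category. Those works concern equivalences, while our encoders may have any codimension.

Several of our tools come from elsewhere. Bounding the Lipschitz constants of both encoder and decoder follows Cohen et al. (2022), and the use of the Borsuk–Ulam theorem against encoders goes back to DeVore et al. (1989). Dual certificates for distortion are due to Linial et al. (1995). Cahill et al. (2023) combine them with tensor powers and homogeneous extension to obtain optimal *invariant* embeddings, a program continued by Blum-Smith et al. (2025); our extremal map in Thm 4.1 uses the same extension. The noise operators of Appendix C.3 are modeled on those of Boolean analysis (O'Donnell, 2014). The random frequency set of Appendix C.4 is the cyclic case of Alon and Roichman (1994).

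## 7 Limitations and Future work

Our results concern exactly equivariant encoders and optimal losses, and do not predict what gradient descent finds. The bottleneck restricts the number of frequencies and not the total dimension: our constructions use multiplicity $m=O(N^3)$. The mean squared results assume an orthogonal action on the data. At $\kappa=2$, we do not know whether $O(\log N)$ frequencies suffice. Finally, $D_n$ is the best constant that depends only on $n$, but a particular frequency of a particular group may have a larger threshold.

## Appendix A. Elements of spherical harmonics and Lipschitz maps

We use two classical theorems.

- *Kirszbraun.* An $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.
- *Borsuk–Ulam.* A continuous odd map $S^{d-1}\to\mathbb R^{d'}$ with $d'<d$ has a zero.

For the following facts, see Atkinson and Han (2012, Chapters 2–3). Give $S^{n-1}$ the uniform probability measure and the Euclidean distance. A square-integrable vector-valued function has an orthogonal expansion $\varphi=\sum_k\varphi_k$ into harmonics of degree $k$, with $\varphi_1(v)=n\,\mathbb E[\varphi(u)u^\top]v$.

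For $n\ge2$, put $\mu_k=k(k+n-2)/(n-1)$, so that $\mu_k\ge k$. The Dirichlet energy of a Lipschitz function is $(n-1)\sum_k\mu_k\|\varphi_k\|^2$, and its differential has squared Hilbert–Schmidt norm at most $(n-1)\operatorname{Lip}(\varphi)^2$. Hence

$$\sum_k\mu_k\|\varphi_k\|^2\le\operatorname{Lip}(\varphi)^2.\tag{2}$$

For $n=1$, only degrees $0$ and $1$ occur, and (2) holds with $\mu_k=k$.

For $n\ge2$, let $P_k$ be the Gegenbauer polynomial normalized by $P_k(1)=1$. There is an $O(n)$-equivariant map $Y_k$ from the sphere to the space of degree-$k$ harmonics with $\langle Y_k(u),Y_k(v)\rangle=P_k(\langle u,v\rangle)$. In particular, $|P_k|\le1$ on $[-1,1]$. If $(u,v)$ is a uniform pair with inner product $t$, the Funk–Hecke formula gives

$$\tfrac12\,\mathbb E\|\varphi(u)-\varphi(v)\|^2=\sum_k(1-P_k(t))\|\varphi_k\|^2.\tag{3}$$

For $n\ge3$, Laplace's formula reads $P_k(t)=\mathbb E(t+i\sqrt{1-t^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform point of $S^{n-2}$. It implies

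$$|P_k(t)|\le t^2+\frac{1-t^2}{n-1}\qquad(k\ge2).\tag{4}$$

## Appendix B. Proof of Proposition 3.1

The map $(z_1,z_2,z_3)\mapsto(\gamma(z_1),z_2,z_3)$ has distortion $4$ and takes values in two copies of $\mathbb C_2\oplus\mathbb C_3$. Extending its inverse by Kirszbraun's theorem gives zero loss.

Conversely, since $X$ has full support, zero loss forces $\Psi\Phi=\mathrm{id}$. So $\Phi$ is injective and preserves stabilizers, and $W$ contains vectors with stabilizers of orders $1$, $2$ and $3$. A four-dimensional $M$ has at most two positive frequencies $p,q$, and every finite stabilizer in $W$ has order $p$, $q$ or $\gcd(p,q)$. Therefore $\{p,q\}=\{2,3\}$. ∎

## Appendix C. Proofs of Theorems in Sec 4

### C.1 Identifiability

For $n\ge2$, put

$$Q_k(t)=\frac{1-P_k(t)}{\mu_k(1-t)},\qquad t_n=-\frac{n+5}{2(n+2)}.$$

From $P_2=(nt^2-1)/(n-1)$ and $P_3=((n+2)t^3-3t)/(n-1)$, we obtain

$$Q_2(t)=\frac{1+t}{2},\qquad Q_3(t)=\frac{(n+2)(t^2+t)+n-1}{3(n+1)}.\tag{5}$$

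**Lemma C.1.** *For every $k\ge2$, we have $Q_k(t_n)\le D_n^{-2}$.*

*Proof.* For $k=2,3$, substitution in (5) gives equality. For $k\ge4$, the claim is that

$$1-P_k(t_n)\le b_k:=\frac{3k(k+n-2)(n+3)}{8(n+2)^2}.$$

The numbers $b_k$ increase, and $b_4=1+|t_n|$. If $n\ge4$, then $(n-2)|t_n|\ge1$, so (4) gives $|P_k(t_n)|\le|t_n|$, which suffices. If $n=2$ or $3$, then $b_5>2$, so only $k=4$ remains. Here $P_4(t_2)=-223/512>t_2=-7/8$ and $P_4(t_3)=-233/1000>t_3=-4/5$. ∎

*Proof of Theorem 4.1.* Let $U$ be the frequency in question, with an invariant inner product. For $T\in\operatorname{Hom}_G(U,V)$, the operator $T^\top T$ is symmetric and commutes with $G$, so it is scalar. The isometries therefore form a round sphere in $\operatorname{Hom}_G(U,V)$. On this sphere, define

$$A(T)=\mathbb E\big[\Phi(rTu)\,u^\top\big],$$

where $u$ is uniform on the unit sphere of $U$. The substitution $u\mapsto gu$ shows that $A(T)\in\operatorname{Hom}_G(U,W)$. The substitution $u\mapsto-u$ shows that $A$ is odd. Since $A$ is continuous and $\dim\operatorname{Hom}_G(U,W)<\dim\operatorname{Hom}_G(U,V)$, the Borsuk–Ulam theorem gives an isometry $T$ with $A(T)=0$.

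Put $\varphi(u)=\Phi(rTu)/r$ and $F(u)=\Psi\Phi(rTu)/r$. Then $\varphi$ is $1$-Lipschitz, $\varphi_1=0$, and $\|F(u)-F(v)\|\le\kappa\|\varphi(u)-\varphi(v)\|$. If $n\ge2$, then (3), Lemma C.1 and (2) give

$$(1-t_n)\|F_1\|^2\le\kappa^2\sum_{k\ge2}(1-P_k(t_n))\|\varphi_k\|^2\le\kappa^2D_n^{-2}(1-t_n).$$

If $n=1$, then $\varphi$ is constant, so $F_1=0$. In both cases $\|F_1\|\le\kappa/D_n$. The function $u\mapsto Tu$ has degree one and $L^2$ norm one, so its $L^2$ distance from $F$ is at least $1-\kappa/D_n$. This proves the inequality.

For sharpness, define, for unit vectors $u$ and $r\ge0$,

$$\Phi(ru)=r\left(\sqrt{\tfrac{n-1}{n(n+3)}}\;Y_2(u),\ \sqrt{\tfrac{n-1}{3(n+3)}}\;Y_3(u)\right).$$

The harmonics of degrees $2$ and $3$ contain no copy of the $SO(n)$-representation $\mathbb R^n$. With $t=\langle u,v\rangle$, we have

$$\|ru-r'v\|^2=(r-r')^2+2rr'(1-t),$$

$$\|\Phi(ru)-\Phi(r'v)\|^2=\tfrac{n-1}{3n}(r-r')^2+2rr'(1-t)Q(t),$$

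where, by (5),

$$Q(t)=\frac{2Q_2(t)+(n+1)Q_3(t)}{n+3}=D_n^{-2}+\frac{n+2}{3(n+3)}(t-t_n)^2.$$

Since $Q(1)=1$ and $t_n<0$, the function $Q$ maps $[-1,1]$ into $[D_n^{-2},1]$. This interval also contains $(n-1)/(3n)$. Hence $\Phi$ is $1$-Lipschitz and its inverse is $D_n$-Lipschitz. Extend the inverse by Kirszbraun's theorem and multiply it by $\min(1,\kappa/D_n)$. The resulting decoder gives equality. For $n=2$, the encoder is the map $\gamma$ of Sec 3.1. ∎

*Proof of Corollary 4.2.* Let $\varphi$ be the given map composed with $\iota$, and let $\|v\|_0=\|D\iota(0)v\|$. As $v,v'\to0$, the ratio $\|\iota(v)-\iota(v')\|/\|v-v'\|_0$ tends to $1$. So there are $c>0$ and $\kappa<D_n$ such that, on a small invariant ball,

$$c\|v-v'\|_0^2\le\|\varphi(v)-\varphi(v')\|^2\le c\kappa^2\|v-v'\|_0^2.$$

Apply this to $(gv,gv')$ and average over $G$. By equivariance, the same inequalities hold for the averaged norms on $V$ and $W$, which are invariant. Kirszbraun's theorem then supplies a decoder that is exact on the ball, with Lipschitz product at most $\kappa$. The proof of Theorem 4.1 uses the encoder on only one sphere, which we may take inside the ball. The conclusion follows. ∎

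### C.2 The function $\Lambda$

Put

$$H(y,t)=(1-t)\Big[\tfrac{4y-1}{3}-\tfrac29(1-y)\big(t+\tfrac12\big)^2\Big]=\tfrac{7y-1}{6}(1-t)-\tfrac29(1-y)(1-t^3).$$

**Lemma C.2.**

1. *We have $h(y)=\max_{|t|\le1}H(y,t)$. For $y\ge1/4$, the maximum is attained in $[-1,-1/2]$, and $h(y)\ge(4y-1)/2$.*
2. *The function $\Lambda(\cdot,\kappa)$ is convex, continuous and nondecreasing, and is strictly increasing where positive.*
3. *We have $\Lambda(1,\kappa)=(1-\kappa/2)_+^2$. For $\kappa<2$, $\Lambda(\alpha,\kappa)=0$ if and only if $1-\alpha\ge\theta(\kappa)$.*
4. *As $\alpha\to0$, $\Lambda(\alpha,1)\sim\alpha^2$.*

*Proof.* 1. For $y\le1/4$, we have $H\le0=H(y,1)$. For $y\ge1/4$ and $t\ge-1/2$, the first expression gives $H(y,t)\le H(y,-1/2)=(4y-1)/2$. On $[-1,-1/2]$, the function $H(y,\cdot)$ is concave, and it is maximal where $t^2=\min\{1,(7y-1)/(4-4y)\}$. Substitution gives $h$.

2. By part 1, $h$ is a maximum of nondecreasing affine functions, so it is convex and nondecreasing. The function $(1-\kappa\sqrt y)_+^2$ is also convex. Take feasible pairs for $\alpha\ne\alpha'$, and let $0<\lambda<1$. Average their first coordinates with weights proportional to $\lambda\beta$ and $(1-\lambda)\beta'$. Average their second coordinates with weights proportional to $\lambda\alpha$ and $(1-\lambda)\alpha'$. By Jensen's inequality, the new pair is feasible for $\lambda\alpha+(1-\lambda)\alpha'$, and its cost is at most the corresponding average of the costs.

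So $\Lambda(\cdot,\kappa)$ is convex on $[0,1]$, and hence upper semicontinuous. It is lower semicontinuous by compactness. The monotonicity claims follow from convexity and $\Lambda(0,\kappa)=0$.

3. For $\alpha=1$, feasibility means $y_2\le1/4$. For $0<\alpha<1$, monotonicity of $h$ shows that the cost can vanish exactly when $(\kappa^{-2},\kappa^{-2})$ is feasible. This is the condition $\beta\ge\theta(\kappa)$. The endpoints $\alpha=0,1$ agree with it.

4. The feasible pair $(1-2\alpha/\beta,1)$ has cost $(1+o(1))\alpha^2$. A minimizer therefore has $y_2\to1$, and so $1-\sqrt{y_1}\ge(1-y_1)/2\ge(1-o(1))\alpha$. ∎

### C.3 Fourier filter: the lower bound

*Proof of Theorem 4.3.* We may assume $\alpha>0$. Represent $X$ as $\sum_\ell R_\ell u_\ell$, where the $u_\ell$ are independent uniform unit vectors in $V_\ell$, independent of the amplitudes $R=(R_\ell)$. Call $\ell$ *kept* if $V_\ell$ occurs in $W$, and *omitted* otherwise.

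For a Lipschitz map $\varphi$ on $V$ and fixed $R$, expand $\varphi(X)$ in products of spherical harmonics of degrees $(k_\ell)$. A term has *bidegree* $(i,j)$ if its degrees sum to $i$ over the kept indices and to $j$ over the omitted ones. Let $c_{ij}(\varphi)$ be the squared $L^2$ norm of the part of bidegree $(i,j)$, averaged over $R$.

*Step 1: constraints on the encoder.* With the other variables fixed, $\Phi(X)$ is an $R_\ell$-Lipschitz function of $u_\ell$. Apply (2), use $\mu_k\ge k$, integrate, and sum over the kept or the omitted indices. This gives

$$\sum_{i,j}i\,c_{ij}(\Phi)\le\beta,\qquad\sum_{i,j}j\,c_{ij}(\Phi)\le\alpha.\tag{6}$$

The operator $\mathbb E[\Phi(X)u_\ell^\top\mid R]$ is a $G$-linear map $V_\ell\to W$, so it vanishes when $\ell$ is omitted. Thus

$$c_{01}(\Phi)=0.\tag{7}$$

*Step 2: constraints from the decoder.* Fix $s,t\in[-1,1]$. Draw the $u'_\ell$ independently from the harmonic measure of the unit ball of $V_\ell$, seen from $su_\ell$ for kept $\ell$ and from $tu_\ell$ for omitted $\ell$. Seen from a boundary point, this measure is a point mass. Then $X'=\sum_\ell R_\ell u'_\ell$ has the law of $X$. Harmonics extend to homogeneous harmonic polynomials, so conditional expectation multiplies a term of bidegree $(i,j)$ by $s^it^j$. Hence

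$$\Delta_\varphi(s,t):=\tfrac12\,\mathbb E\|\varphi(X)-\varphi(X')\|^2=\sum_{i,j}c_{ij}(\varphi)(1-s^it^j).$$

Let $F=\Psi\Phi$. Define $y_1,y_2\ge0$ by $c_{10}(F)=\kappa^2\beta y_1$ and $c_{01}(F)=\kappa^2\alpha y_2$. If $\beta=0$, then $c_{10}(F)=0$ and we take $y_1=0$. Since $\Delta_F\le\kappa^2\Delta_\Phi$,

$$\Delta_\Phi(s,t)\ge\beta y_1(1-s)+\alpha y_2(1-t).\tag{8}$$

The identity map has bidegrees $(1,0)$ and $(0,1)$, with squared norms $\beta$ and $\alpha$. Orthogonality and the triangle inequality give

$$\mathcal L(\Phi,\Psi)\ge\beta(1-\kappa\sqrt{y_1})^2+\alpha(1-\kappa\sqrt{y_2})^2.$$

It remains to show that $(y_1,y_2)$ is feasible.

*Step 3: a dual certificate.* By (6), $\Delta_\Phi(0,1)\le\beta$ and $\Delta_\Phi(1,0)\le\alpha$. So (8) gives $y_1,y_2\le1$, which settles the case $y_2\le1/4$. Otherwise, for $\tau\in[-1,-1/2]$, put

$$q=(1-\tau)\Big[\tfrac13+\tfrac29\big(\tau+\tfrac12\big)^2\Big],\qquad w=\frac{2q+1-\tau}{3},\qquad d_j=\tfrac12(1-\tau^j)+w\big(1-(-\tfrac12)^j\big).$$

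Direct computation gives $d_0=0$, $d_1=q+1-\tau$ and $d_3=3q$.

For $t\in[-1,-1/2]$ and $j\ge2$, we have $(1-t^j)/j\le(1-t^3)/3$. Indeed, for even $j$ the left side is at most $3/8$ and the right side is at least $3/8$, while for odd $j$ the left side decreases in $j$. Therefore $d_j\le qj$ for all $j\ne1$.

Now consider

$$Z=\tfrac12\Delta_\Phi(-1,\tau)+w\,\Delta_\Phi(1,-\tfrac12).$$

The coefficient of $c_{ij}(\Phi)$ in $Z$ is $d_j$ for even $i$ and $d_j+\tau^j$ for odd $i$. It is at most $i+qj$ whenever $(i,j)\ne(0,1)$:

- for $j\ne1$, because $d_j\le qj$ and $|\tau|\le1$;
- for $j=1$ and odd $i$, because it equals $q+1$;
- for $j=1$ and even $i\ge2$, because it is at most $q+2$.

So (6) and (7) give $Z\le\beta+q\alpha$, while (8) gives $Z\ge\beta y_1+\alpha y_2d_1$. Together,

$$\beta(1-y_1)\ge\alpha(y_2d_1-q)=\alpha H(y_2,\tau).$$

Maximizing over $\tau$ and using Lemma C.2 proves feasibility. ∎

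### C.4 Fourier filter: the construction

Here $G=\mathbb Z_N$. The first lemma moves a feature into a small set of frequencies.

**Lemma C.3.** *Let $b\ge1$ be an integer and $\varepsilon=\sqrt{2\log(2N)/b}$. There is a set $S_0=-S_0$ with $|S_0|\le2b$ such that every orthogonal representation of $\mathbb Z_N$ has a $G$-linear endomorphism $J$ whose range has frequencies only in $S_0$, and which satisfies*

$$|\langle Jw,Jw'\rangle-\langle w,w'\rangle|\le\varepsilon\sum_{g\ne0}|\langle w,gw'\rangle|\qquad\text{for all }w,w'.$$

*Proof.* Draw $f_1,\dots,f_b$ independently and uniformly from $\mathbb Z_N$, and let $\eta(g)=b^{-1}\sum_i\cos(2\pi f_ig/N)$. For each $g\ne0$, Hoeffding's inequality gives $\Pr(|\eta(g)|>\varepsilon)\le2e^{-b\varepsilon^2/2}=1/N$. Fix an outcome with $|\eta(g)|\le\varepsilon$ for all $g\ne0$, and let $S_0=\{\pm f_i\}$.

For an orthogonal representation $\rho$, the operator $\sum_g\eta(g)\rho(g)$ is real and symmetric. On frequency $f$, it acts by the scalar $\frac N{2b}\sum_i(\mathbf 1_{f=f_i}+\mathbf 1_{f=-f_i})\ge0$. Let $J$ be its positive semidefinite square root. The estimate follows from $\eta(0)=1$. ∎

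The second lemma turns approximate estimates on typical signals into a global $\kappa$-stable NFT.

**Lemma C.4.** *For each $N$, let $X\in\mathbb R^N$ satisfy $\mathbb E\|X\|^4\le3$, and let $\Omega$ be an invariant subset of the ball of radius $2$, with $\Pr(X\in\Omega)\to1$. Let $\Phi_0$ be an equivariant map from $\Omega$ to an orthogonal representation $W$, and let $T$ be a linear contraction of $\mathbb R^N$. Suppose that, uniformly on $\Omega\times\Omega$,*

$$\|\Phi_0(x)-\Phi_0(x')\|^2\le\|x-x'\|^2+o(1),\qquad\|Tx-Tx'\|^2\le\kappa^2\|\Phi_0(x)-\Phi_0(x')\|^2+o(1).$$

*Then there are $\kappa$-stable NFTs into $W$ with loss $\mathbb E\|X-TX\|^2+o(1)$.*

*Proof.* Suppose that two families of vectors indexed by $\Omega$ satisfy $\|q_x-q_{x'}\|^2\le L^2\|p_x-p_{x'}\|^2+2\delta^2$. With $(e_x)$ the standard basis of $\ell^2(\Omega)$, the map $(p_x,\delta e_x/L)\mapsto q_x$ is $L$-Lipschitz. Extend it by Kirszbraun's theorem and set the second argument to zero. The resulting $L$-Lipschitz map sends each $p_x$ to within $\delta$ of $q_x$.

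Apply this to the pairs $(x,\Phi_0(x))$ and $(\Phi_0(x),Tx)$. We obtain a $1$-Lipschitz $\tilde\Phi$ and a $\kappa$-Lipschitz $\Psi$ with $\tilde\Phi=\Phi_0+o(1)$ and $\Psi\Phi_0=T+o(1)$ on $\Omega$. The average $\Phi(x)=N^{-1}\sum_gg^{-1}\tilde\Phi(gx)$ is equivariant and $1$-Lipschitz, and still equals $\Phi_0+o(1)$ on $\Omega$. Hence $\Psi\Phi=T+o(1)$ there. Everywhere, $\|x-\Psi\Phi(x)\|=O(1+\|x\|)$, so the complement of $\Omega$ contributes $o(1)$ by the Cauchy–Schwarz inequality. ∎

An orthogonal representation $W$ with at most $a$ frequencies embeds isometrically and $G$-linearly in $\mathbb R^{a\times\dim W}$: let $M$ contain each of its irreducible types once, padded with trivial blocks. So it suffices to construct encoders into such a $W$. We will also use Parseval's identity in the form

$$\sum_g\langle x,gx'\rangle^2=N\sum_f|\hat x_f|^2|\hat x'_f|^2.\tag{9}$$

*Proof of Theorem 4.4.* An $a$-dimensional $M$ has at most $a$ frequencies. Theorem 4.3 and the monotonicity of $\Lambda$ therefore give

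$$L_N(a,\kappa)\ge\Lambda(\alpha_N(a),\kappa)\qquad\text{for all }N\text{ and }a.\tag{10}$$

Since $\Lambda$ is continuous, it remains to show that $\limsup L_N(a_N,\kappa)\le\Lambda(\alpha,\kappa)$ along any subsequence on which $\alpha_N(a_N)\to\alpha$. If $\alpha=0$, truncation suffices. Assume first that $0<\alpha<1$.

*Step 1: the kernel.* Take a minimizer $(y_1,y_2)$ of (1). Raising $y_2$ if necessary, assume $y_2\ge1/4$. Put

$$B=\tfrac{\alpha}{3}(4y_2-1),\qquad C=\tfrac{4\alpha}{9}(1-y_2),\qquad A=\beta-B.$$

These are nonnegative, because $\beta\ge\alpha h(y_2)\ge3B/2$. They satisfy $B+3C=\alpha$ and $B+3C/4=\alpha y_2$. Let $\Delta(s,t)=A(1-s)+B(1-st)+C(1-t^3)$. We claim that, on $[-1,1]^2$,

$$\beta y_1(1-s)+\alpha y_2(1-t)\ \le\ \Delta(s,t)\ \le\ \beta(1-s)+\alpha(1-t).\tag{11}$$

The upper bound follows from $1-st\le(1-s)+(1-t)$ and $1-t^3\le3(1-t)$. For the lower bound, the difference of the two sides is affine in $s$. At $s=1$ it equals $C(1-t)(t+\frac12)^2\ge0$. At $s=-1$ it equals $2\beta(1-y_1)-2\alpha H(y_2,t)$, which is nonnegative by feasibility.

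*Step 2: frequencies and typical signals.* Apply Lemma C.3 with $b=\lfloor\min(a_N/2,\sqrt N)\rfloor$, so that $\varepsilon\to0$. Delete at most $2b+1$ elements from an optimal truncation set to obtain $S_1=-S_1$ with $|S_1|\le a_N-2b$. Write $x=x_1+x_2$ for the parts of $x$ inside and outside $S_1$.

Since $p_f\le C_0/N$, the means of $\|X_1\|^2$ and $\|X_2\|^2$ tend to $\beta$ and $\alpha$, and their variances are at most $2C_0/N$. Also, $\mathbb E\,N\sum_f|\hat X_f|^4\le3C_0$. For $\delta\to0$ slowly enough, the invariant set

$$\Omega=\Big\{x:\ \big|\|x_1\|^2-\beta\big|\le\delta,\ \ \big|\|x_2\|^2-\alpha\big|\le\delta,\ \ N\sum_f|\hat x_f|^4\le\varepsilon^{-1/2}\Big\}$$

therefore has probability tending to one.

*Step 3: the encoder.* For $x\in\Omega$, let $u=x_1/\|x_1\|$ and $v=x_2/\|x_2\|$, and define

$$\varphi(x)=\big(\sqrt B\,u\otimes v,\ \sqrt C\,v^{\otimes3}\big),\qquad\Phi_0(x)=\big(\sqrt A\,u,\ J\varphi(x)\big).$$

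The map $\Phi_0$ is equivariant and uses only the frequencies in $S_0\cup S_1$, of which there are at most $a_N$.

For $x,x'\in\Omega$, put $s_g=\langle u,gu'\rangle$ and $t_g=\langle v,gv'\rangle$. By (9) and the Cauchy–Schwarz inequality,

$$\sum_g|\langle\varphi(x),g\varphi(x')\rangle|=\sum_g|Bs_gt_g+Ct_g^3|\le\sum_g(s_g^2+t_g^2)=O(\varepsilon^{-1/2}).$$

So $J$ changes the inner products of the vectors $\varphi(x)$ by $O(\varepsilon^{1/2})$. Uniformly on $\Omega\times\Omega$, we obtain

$$\|\Phi_0(x)-\Phi_0(x')\|^2=2\Delta(s_0,t_0)+o(1),$$

$$\|x_1-x_1'\|^2=2\beta(1-s_0)+o(1),\qquad\|x_2-x_2'\|^2=2\alpha(1-t_0)+o(1).$$

Let $\lambda_i=\min(1,\kappa\sqrt{y_i})$ and $Tx=\lambda_1x_1+\lambda_2x_2$. By (11), the hypotheses of Lemma C.4 hold. The resulting loss tends to $\beta(1-\lambda_1)^2+\alpha(1-\lambda_2)^2=\Lambda(\alpha,\kappa)$.

If $\alpha=1$, take $(y_1,y_2)=(0,1/4)$. Then $A=B=0$, and the same proof applies with all terms involving $u$ deleted. ∎

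### C.5 White noise

*Proof of Theorem 4.5.* For white noise, $\alpha_N(a)=(1-a/N)_++O(1/N)$. Parts 1 and 2 follow from (10), Theorem 4.4 and Lemma C.2.

*Part 3.* Since $\kappa>2$, we can fix $\varepsilon>0$ with $3+48\varepsilon\le\kappa^2(\frac34-48\varepsilon)$. Apply Lemma C.3 with $b=\lceil2\varepsilon^{-2}\log(2N)\rceil$. Let $\delta=N^{-1/8}$, write $u=x/\|x\|$, and let $\Omega$ be the invariant set on which

$$\big|\|x\|-1\big|<\delta,\qquad\max_{g\ne0}|\langle u,gu\rangle|\le\delta,\qquad N^2\sum_f|\hat u_f|^6\le9.$$

We check that $\Pr(X\in\Omega)\to1$. The first condition follows from Chebyshev's inequality. For $g\ne0$, the variable $\langle X,gX\rangle$ is a centered quadratic form in standard Gaussians with eigenvalues bounded by $1/N$. Its fourth moment is $O(N^{-2})$, so a union bound gives the second condition. The third holds because $N^2\sum_f|\hat X_f|^6\to6$ in probability, by the law of large numbers.

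On $\Omega$, the Cauchy–Schwarz inequality gives $N\sum_f|\hat u_f|^4\le3$. By (9), $\sum_{g\ne0}|\langle u,gu\rangle|^3\le3\delta$. For two points of $\Omega$, put $z=u'-u$. Then (9) and the Cauchy–Schwarz and Hölder inequalities give

$$\sum_g|\langle u,gz\rangle|^3\le\|z\|\,N\sum_f|\hat u_f|^2|\hat z_f|^2\le\|z\|^2\big(N^2\|\hat u\|_6^4\|\hat z\|_6^2\big)^{1/2}\le6\|z\|^2.$$

Since $|p+q|^3\le4(|p|^3+|q|^3)$, it follows that $\sum_{g\ne0}|\langle u,gu'\rangle|^3\le12\delta+24\|z\|^2$. For $w=u^{\otimes3}-u'^{\otimes3}$, we obtain

$$\sum_{g\ne0}|\langle w,gw\rangle|\le30\delta+48\|z\|^2.$$

With $t=\langle u,u'\rangle$, we have $\|w\|^2=(1+t+t^2)\|z\|^2$, and the factor lies in $[\frac34,3]$. Lemma C.3 now yields

$$(\tfrac34-48\varepsilon)\|z\|^2-o(1)\le\|Jw\|^2\le(3+48\varepsilon)\|z\|^2+o(1).$$

As $\|z\|^2=\|x-x'\|^2+o(1)$, Lemma C.4 applies with $T=I$ and $\Phi_0(x)=Ju^{\otimes3}/\sqrt{3+48\varepsilon}$. The loss tends to zero, and at most $2b=O(\log N)$ frequencies are used.

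*Part 4.* Let $K=\lceil16\kappa\rceil$, so that $K^a<N$, and let $S$ be the set of frequencies of $M$. Two of the $N$ points $(fg/N)_{f\in S}$ of the torus $(\mathbb R/\mathbb Z)^S$ lie in a common box of side $1/K$. The difference of the two shifts is some $g\ne0$ for which every eigenvalue of $M(g)$ is within $2\pi/K$ of $1$.

Replace the squared norm on $W$ by its average over $G$. This makes the latent action orthogonal and keeps $\Phi$ $1$-Lipschitz. It also leaves $\mathbb E\|\Phi(gX)-\Phi(X)\|^2$ unchanged, because the law of $(X,gX)$ is shift-invariant. Since

$$\Phi(gX)-\Phi(X)=(M(g)-I)\big(\Phi(X)-\Phi(0)\big),$$

this expectation is at most $(2\pi/K)^2$. Returning to the original norm and using the triangle inequality in $L^2$, we get

$$\sqrt2=\|gX-X\|_{L^2}\le2\sqrt{\mathcal L(\Phi,\Psi)}+\frac{2\pi\kappa}{K}\le2\sqrt{\mathcal L(\Phi,\Psi)}+\frac\pi8.$$

Because $\sqrt2-\pi/8>1$, the loss is at least $1/4$. ∎
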